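# Smoothed Likelihoods and the Polynomial-Time Regret of Linear Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based policies for linear bandits are made tractable by replacing the true likelihood with a Gaussian one. We determine how much of the lost information an efficient learner can recover. For every noise law of finite variance, we give an index policy whose regret is controlled by the Fisher information of the Gaussian-smoothed noise. Under the Learning with Errors (LWE) assumption, no polynomial-time learner improves on this rate by a power of the horizon. The lower bound holds law by law, in a class that includes all bounded unimodal densities and all sub-Gaussian laws with a Hölder log-density. As a consequence, there is a nearly Gaussian noise law for which polylogarithmic regret is attainable, yet polynomial-time learners need regret close to $\sqrt T$, even with two arms.

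## 1 Introduction

Reward-biased maximum likelihood estimation (RBMLE) goes back to the work of Kumar and Becker (1982) on adaptive control. The learner adds a multiple of each model's optimal reward to its log-likelihood, and acts on the model with the largest sum. Hung et al. (2021) carried this rule over to linear contextual bandits, substituting a Gaussian density for the true noise density. The resulting policy, LinRBMLE, has a closed-form index and regret $\tilde O(d\sqrt T)$ for all sub-Gaussian noise.

The substitution discards the shape of the noise, which can be very informative. A location parameter can be estimated at rate $1/T$ under uniform noise, for example. On the other hand, the true log-likelihood may have many local maxima, and low computation time is a main reason for using RBMLE. This raises the following question. *Given the noise law, what is the smallest regret of a computationally efficient learner?*

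To see what the answer should be, suppose that the learner's predictions are off by about $s$. In high dimension its residuals look like the noise blurred by $N(0,s^2)$, so finer features of the density are hidden. Let $I(s)$ be the Fisher information of the blurred noise. Halving the error should take about $1/(s^2I(s))$ rounds, each costing about $s$. This suggests the rate

$$
\Phi(T):=\sup_{0<s\le 1}\ \min\Big\{sT,\ \frac{1}{sI(s)}\Big\}. \tag{1}
$$

Exhaustive search can jump directly to a parameter that fits the fine features, and can therefore beat (1). We prove that efficient algorithms cannot. Our contributions are as follows.

- We give an index policy with regret $\tilde O(d^2\Phi(T/d^2))$ for **every** noise law of variance at most one, any number of arms, and adaptive contexts (Theorem 1). It uses $O(d^2)$ operations per arm and round, like LinRBMLE. The bound is never worse than $\tilde O(d\sqrt T)$, and it is polylogarithmic in $T$ for uniform or exponential noise.
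- Under LWE, we show that **no polynomial-time learner** has regret $\mathrm{poly}(d)\,T^{-\Omega(1)}\Phi(T)$, even if it is designed for the given law (Theorem 2). This holds for each law in a broad class, with two arms and i.i.d. contexts.
- We deduce a nearly maximal gap between statistical and computational regret (Corollary 1). For one fixed, nearly Gaussian law, the true likelihood gives polylogarithmic regret, while no efficient policy improves appreciably on the exponent of LinRBMLE. A gap of $T^{3/8}$ against $T^{1/2}$ already occurs for a mixture of two centered Gaussians.

## 2 Problem Setup

In round $t\le T$, an adaptive adversary presents contexts $x_{t,1},\dots,x_{t,K}$ in the unit ball of $\mathbb R^d$. The learner selects one of them, $x_t$, and receives

$$r_t=\theta_*^\top x_t+\varepsilon_t,\qquad \|\theta_*\|_2\le 1 .$$

The noise $\varepsilon_t$ is independent of everything that precedes it. Its law $P$ is known and has mean zero and variance at most one. The immediate regret is $R_t:=\max_a\theta_*^\top x_{t,a}-\theta_*^\top x_t$, and $\mathcal R(T):=\sum_{t\le T}R_t$.

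Let $\phi_s$ be the density of $N(0,s^2)$, and define

$$p_s:=P*\phi_s,\qquad \psi_s:=-p_s'/p_s,\qquad I(s):=\int\psi_s^2\,p_s .$$

The score of a sum of independent variables is the conditional expectation of the score of either summand. Hence $I$ is nonincreasing and $I(s)\le s^{-2}$. Together with the Cramér–Rao inequality, this gives

$$
\frac1{1+s^2}\le I(s)\le\frac1{s^2},\qquad \min\{N,1\}\le\Phi(N)\le\sqrt{2N}. \tag{2}
$$

For lower bounds, a learner is a randomized Boolean circuit that reads its inputs to finite precision. The circuit may depend arbitrarily on $(P,d,T)$, so all preprocessing of the noise law is free.

## 3 An Index Policy for Arbitrary Noise

### 3.1 Index Derivation

Let $L:=\lceil C_0\log(2T)\rceil$, where $C_0$ is a large absolute constant. We first construct, at every scale, a score function that remains reliable when the prediction is slightly wrong. It is a clipped and smoothed version of $\psi_\sigma$ for a suitable $\sigma\in[s/2,s]$.

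**Lemma 1.** For every $s\ge 1/T$ there are a number $J_s\in[I(s),4/s^2]$ and a $(2L/s^2)$-Lipschitz function $\Psi_s$ with $|\Psi_s|\le L/s$ such that, for all $|u|\le s/L$,

$$u\,\mathbb E\Psi_s(\varepsilon+u)\ge J_su^2,\qquad \mathbb E\Psi_s(\varepsilon+u)^2\le 48J_s .$$

The proof is in Appendix A.

The policy maintains a quadratic pseudo-log-likelihood $-\frac12\|\theta-\hat\theta_t\|_{V_t}^2$. Adding the reward bias $\alpha\theta^\top x$, maximizing over $\theta$ and dividing by $\alpha$ gives the RBMLE index

$$\hat\theta_t^\top x+\tfrac\alpha2\|x\|^2_{V_t^{-1}}.$$

The schedule $\alpha=\sqrt t$ is tuned to the rate $\sqrt T$. We instead use the arm-dependent weight $\alpha=2\beta/\|x\|_{V_t^{-1}}$ with $\beta^2:=1800\,dL$, which turns the index into an upper confidence bound. The new ingredient is the update, in which the smoothing scale follows the uncertainty about the arm played.

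> **Algorithm 1: Smoothed-Score Index Policy**
>
> Initialize $V_1=I_d$ and $\hat\theta_1=0$. For $t=1,\dots,T$:
>
> 1. Select the context $x_t$ that maximizes $\hat\theta_t^\top x+\beta\|x\|_{V_t^{-1}}$, and observe $r_t$.
> 2. Let $s_t$ be the smallest power of two with $s_t\ge\max\{1/T,\ L\beta\|x_t\|_{V_t^{-1}}\}$.
> 3. Set $V_{t+1}=V_t+J_{s_t}x_tx_t^\top$.
> 4. Set $\hat\theta_{t+1}=\hat\theta_t+V_{t+1}^{-1}x_t\,\Psi_{s_t}(r_t-\hat\theta_t^\top x_t)$.

### 3.2 Regret Bound

**Lemma 2.** With probability at least $1-1/T$, we have $\|\hat\theta_t-\theta_*\|_{V_t}\le\beta$ for all $t\le T$.

**Theorem 1.** There is an absolute constant $C$ such that, for every noise law and every adversary, Algorithm 1 satisfies

$$\mathbb E\,\mathcal R(T)\le C\,d^2L^4\,\Phi(T/d^2).$$

Both results are proved in Appendix B.

**Remark 1.** By (2), the bound is always $\tilde O(d\sqrt T)$. It can be much smaller. Suppose that $P$ is supported on $[z,\infty)$, so that $p_s(z-2s)\le e^{-2}p_s(z)$. Applying Cauchy–Schwarz to $I(s)=4\int((\sqrt{p_s})')^2$ on $[z-2s,z]$ gives $I(s)=\Omega(P([z,z+s])/s^2)$. For centered uniform or exponential noise, it follows that $\Phi=O(1)$ and the regret is $\tilde O(d^2)$.

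**Remark 2.** A round takes $O(Kd^2)$ arithmetic operations and one evaluation of some $\Psi_s$. Only $O(\log(dT))$ of these Lipschitz functions are used, so they can be stored in tables of polynomial size. Rounding to a sufficiently fine inverse-polynomial precision changes each increment (6) in the proof by at most $1/T$, which the proof absorbs.

## 4 Optimality among Polynomial-Time Learners

### 4.1 Assumptions

An LWE sample with modulus $Q$ and secret $w\in\{\pm1\}^n$ is a pair $(\mathsf a,\mathsf b)$. Here $\mathsf a$ is uniform on $\{0,\frac1Q,\dots,\frac{Q-1}Q\}^n$, and $\mathsf b=w^\top\mathsf a+e \bmod 1$ for an independent error $e$.

**Assumption 1 (LWE).** For every constant $c$ there are a polynomially bounded modulus $Q\ge n^c$ and an error law on $[-n^{-c},n^{-c}]$ with the following property. Every polynomial-size circuit family, given polynomially many samples, recovers a uniformly random $w$ with probability $o(1)$.

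This follows from the standard LWE assumption with polynomial modulus-to-noise ratio (Brakerski et al. 2013; Micciancio 2018). That assumption is in turn supported by the worst-case quantum hardness of lattice problems (Regev 2009).

We place two conditions on the noise density $p$. The first is a weak continuity requirement, with a constant $A\ge1$:

$$
\int|p(y+z)-p(y)|\,dy\le T^{-3}\quad\text{whenever } |z|\le T^{-A}. \tag{3}
$$

The second limits narrow holes in the density. Call $y$ *$(s,M)$-deep* if

$$\operatorname*{ess\,inf}_{|z|\le Ms}\ p(y+z)<(1-1/M)\,p_s(y),$$

and let $H(s,M)$ be the $p_s$-mass of the deep points. We say that $P$ is *$B$-solid* if

$$H(s,M)\le M^Bs^2I(s)\qquad\text{for all } 0<s\le1,\ M\ge2 .$$

**Lemma 3.**

(i) Every unimodal density is $11$-solid. It satisfies (3) if $\sup p\le T^{A-4}$ and $T\ge2$.

(ii) Let $P$ be sub-Gaussian with a positive density. Suppose that, for some $a\in(0,1]$ and $b\ge1$,
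$$|\log p(y+z)-\log p(y)|\le b(1+|y|)^b|z|^a\qquad\text{for all } y \text{ and all } |z|\le1.$$
Then $P$ is $B$-solid for some $B$, and it satisfies (3) for some $A$ and all large $T$.

The proof is in Appendix C.

### 4.2 Regret Lower Bound

The main step converts LWE samples into regression data with a *prescribed* noise law.

**Lemma 4.** For each $A\ge1$ there is a constant $c$ with the following property. Suppose that (3) holds, $n\ge\log^2T$, $1/T\le s\le n^{-4}$, $1\le N\le T$, and

$$
N\big(s^2I(s)+H(s,n^4)\big)\le n^{-11}. \tag{4}
$$

Then there is a randomized circuit of size $T^{O(1)}$, not depending on $w$, that takes $T^{O(1)}$ LWE samples with $Q\ge T^c$ and $|e|\le T^{-c}$ and outputs $N$ pairs. Their joint law is within total variation $o(1)$ of that of $N$ independent copies of

$$\big(g,\ n^2s\,w^\top g+\varepsilon\big),\qquad g\sim N(0,I_n),\quad\varepsilon\sim P\ \text{ independent}.$$

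The proof is in Appendix D, and its idea is as follows. An LWE sample reveals the mean reward modulo a small period of our choice. We can therefore imitate any nonnegative periodic likelihood by rejection sampling. We make the true likelihood periodic by adding shifted copies of its local fluctuations, and we choose the period at random. The original copy does not move with the period, so all of its fine structure survives. Every other copy is blurred by a Gaussian, so the error it causes is measured by $I(s)$.

**Theorem 2.** Suppose that Assumption 1 holds. Fix $A,B\ge1$ and $\delta\in(0,1)$, let $T$ be sufficiently large, and let $d=\lceil T^\delta\rceil$. For every $B$-solid law satisfying (3) and every learner of size at most $T^A$, there is a two-armed instance with i.i.d. contexts on which

$$\mathbb E\,\mathcal R(T)\ge d^{-4B-13}\,\Phi(T).$$

The proof is in Appendix E. The law may depend on $T$. Since $\delta$ can be arbitrarily small, Theorems 1 and 2 identify $\Phi(T)$ as the optimal polynomial-time regret for each such law, up to factors $\mathrm{poly}(d)\,T^{o(1)}$.

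**Remark 3.** Suppose that, for some $\gamma\in(0,1)$, LWE with modulus at least $2^{n^\gamma}$ and errors at most $2^{-n^\gamma}$ is hard for circuits of size $2^{n^\gamma}$. The same proof then applies with $d=\lceil(\log T)^{2/\gamma}\rceil$, and the two theorems match up to polylogarithmic factors.

## 5 The Cost of Computation

For comparison, we record what the true likelihood achieves when computation is free. Write $h^2(u):=\int(\sqrt{p(y-u)}-\sqrt{p(y)})^2dy$. The next bound follows from standard arguments, given in Appendix F.

**Lemma 5.** Suppose that (3) holds and that $h^2(u)\ge\varphi(|u|)$ for $1/T\le|u|\le2$, where $\varphi$ is positive and nondecreasing. Then some learner satisfies

$$\mathbb E\,\mathcal R(T)\le\tilde O(d^{5/2})\sup_{1/T\le u\le2}\frac{u}{\varphi(u)}.$$

**Corollary 1.** Suppose that Assumption 1 holds, and let $\delta>0$.

(i) There is a fixed symmetric law, with density within a factor $1\pm\delta$ of a Gaussian density, for which regret $\tilde O(d^{5/2})$ is attainable at every horizon.

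(ii) For $P=(1-T^{-3/4})N(0,1)+T^{-3/4}N(0,T^{-4})$, regret $\tilde O(d^{5/2}T^{3/8})$ is attainable.

In both cases, no polynomial-time learner guarantees regret $\mathrm{poly}(d)\,T^{1/2-\delta}$, even for $K=2$.

The proof is in Appendix G. In case (ii), the rewards are Gaussian, and a small unmarked fraction of them is very accurate. These accurate rewards lower the statistical regret exponent, but they give an efficient learner no advantage in exponent over LinRBMLE.

## 6 Related Work

Finite-time analyses of RBMLE include Liu et al. (2020) for multi-armed bandits and Hung et al. (2021) for linear bandits. Mete, Singh, and Kumar (2022) describe RBMLE as a penalized form of optimism, a relation that we use in Section 3.1. The rate $\tilde O(d\sqrt T)$ is classical (Dani, Hayes, and Kakade 2008; Abbasi-Yadkori, Pál, and Szepesvári 2011). For fixed action sets, Wang (2026) removes the logarithms and Gopalan (2027) attains the rate with a linear optimization oracle. Jin (2026) studies finite adaptive action sets, and Zhao et al. (2026) exploit heteroscedastic noise. These works do not exploit the shape of the noise density.

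Smoothed Fisher information was introduced into finite-sample location estimation by Gupta et al. (2022), and we take the idea of using a smoothed score from them. Their lower bound is statistical and concerns the smoothed law. Ours is computational and concerns the original law. Score-driven Kalman updates go back to Masreliez (1975), and our potential argument resembles online Newton analyses (Jun et al. 2017). The role of the Hellinger distance is classical (Le Cam 1973), and Lemma 5 combines it with the eluder argument of Russo and Van Roy (2013).

The passage from LWE to Gaussian covariates follows work on continuous LWE (Bruna et al. 2021; Gupte, Vafa, and Vaikuntanathan 2022). Diakonikolas et al. (2022) used rejection sampling with varying periods to prove hardness for Massart halfspaces, and Lemma 4 builds on that idea. The closest lower bound known to us is that of Diakonikolas et al. (2025), for noiseless regression with oblivious contamination. It applies to statistical query algorithms and a specially chosen contamination law. Our reduction applies to all polynomial-size circuits, takes the noise law as given, and matches an upper bound for that law.

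## 7 Conclusion

For a broad class of noise laws, and assuming LWE, the polynomial-time regret of linear bandits is determined by the smoothed Fisher information. An index policy with the per-round cost of LinRBMLE attains it.

Three limitations remain. The law is assumed known, and the dependence on $d$ is not tight. Also, while Theorem 1 covers every law, Theorem 2 does not cover densities in which narrow holes affect too much of the mass.

## References

- Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Brakerski, Z.; Langlois, A.; Peikert, C.; Regev, O.; and Stehlé, D. 2013. Classical hardness of learning with errors. *STOC*.
- Bruna, J.; Regev, O.; Song, M. J.; and Tang, Y. 2021. Continuous LWE. *STOC*.
- Dani, V.; Hayes, T.; and Kakade, S. 2008. Stochastic linear optimization under bandit feedback. *COLT*.
- Diakonikolas, I.; Gao, C.; Kane, D.; Lafferty, J.; and Pensia, A. 2025. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. *NeurIPS*.
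- Diakonikolas, I.; Kane, D.; Manurangsi, P.; and Ren, L. 2022. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.
- Gopalan, A. 2027. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- Gupta, S.; Lee, J. C. H.; Price, E.; and Valiant, P. 2022. Finite-sample maximum likelihood estimation of location. *NeurIPS*.
- Gupte, A.; Vafa, N.; and Vaikuntanathan, V. 2022. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS*.
- Hung, Y.-H.; Hsieh, P.-C.; Liu, X.; and Kumar, P. R. 2021. Reward-biased maximum likelihood estimation for linear stochastic bandits. *AAAI*.
- Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Jun, K.-S.; Bhargava, A.; Nowak, R.; and Willett, R. 2017. Scalable generalized linear bandits: Online computation and hashing. *NeurIPS*.
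- Kumar, P. R.; and Becker, A. 1982. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automatic Control* 27(1).
- Le Cam, L. 1973. Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1(1).
- Liu, X.; Hsieh, P.-C.; Hung, Y.-H.; Bhattacharya, A.; and Kumar, P. R. 2020. Exploration through reward biasing. *ICML*.
- Masreliez, C. 1975. Approximate non-Gaussian filtering with linear state and observation relations. *IEEE Trans. Automatic Control* 20(1).
- Mete, A.; Singh, R.; and Kumar, P. R. 2022. Augmented RBMLE-UCB approach for adaptive control of linear quadratic systems. arXiv:2201.10542.
- Micciancio, D. 2018. On the hardness of learning with errors with binary secrets. *Theory of Computing* 14.
- Regev, O. 2009. On lattices, learning with errors, random linear codes, and cryptography. *JACM* 56(6).
- Russo, D.; and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
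- Wang, K. 2026. Arm elimination is optimal for linear bandits. arXiv:2612.23457.
- Zhao, H.; Jin, T.; Wang, W.; Tan, V. Y. F.; Xu, P.; and Gu, Q. 2026. Breaking the total variance barrier. arXiv:2607.23679.

## Appendix

### A Proof of Lemma 1

By (2), $I(s/2)/I(s)\le8T^2\le2^L$. Divide $[s^2/4,s^2]$ into $L$ intervals of length $\tau^2:=3s^2/(4L)$. One of them, $[\sigma_0^2,\sigma^2]$, satisfies $I(\sigma_0)\le2I(\sigma)$. Put $J=J_s:=I(\sigma)$. Then $J\in[I(s),4/s^2]$ and $s^2J\ge1/(2T^2)$.

Let $Z\sim p_{\sigma_0}$ and $\xi\sim N(0,1)$ be independent, and let $Y:=Z+\tau\xi\sim p_\sigma$. Clip $\psi_\sigma$ at $\pm L/(8s)$ and subtract its mean under $p_\sigma$. The resulting function $f$ satisfies

$$|f|\le L/(4s),\qquad \mathbb Ef(Y)=0,\qquad\mathbb Ef(Y)^2\le J.$$

The variable $\sigma\psi_\sigma(Y)$ is a conditional expectation of a standard normal variable, so it is $1$-sub-Gaussian. For large $C_0$, this gives

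$$\mathbb E[f(Y)\psi_\sigma(Y)]\ge J-\mathbb E\big[\psi_\sigma(Y)^2;\ |\sigma\psi_\sigma(Y)|>L/16\big]\ge J-s^{-2}e^{-\Omega(L^2)}\ge J/2 .$$

Let $m(u):=\mathbb Ef(Y+u)$ and $\Lambda:=\exp(u\xi/\tau-u^2/(2\tau^2))$. Differentiating the density of $Z$, and then shifting $\xi$, we obtain

$$m'(u)=\mathbb E[f(Y+u)\psi_{\sigma_0}(Z)]=\mathbb E[f(Y)\psi_{\sigma_0}(Z)\Lambda].$$

Since $\mathbb E[\psi_{\sigma_0}(Z)\mid Y]=\psi_\sigma(Y)$, we have $m'(0)\ge J/2$.

Now let $|u|\le s/L$, so that $u^2/\tau^2\le4/(3L)$. By Cauchy–Schwarz and the independence of $Z$ and $\xi$,

$$|m'(u)-m'(0)|\le\sqrt J\,\sqrt{2J(e^{u^2/\tau^2}-1)}\le J/4 .$$

As $m(0)=0$, it follows that $u\,m(u)\ge Ju^2/4$. Moreover,

$$\mathbb Ef(Y+u)^2=\mathbb E[f(Y)^2\Lambda]\le2J+\|f\|_\infty^2\,\mathbb E[\Lambda;\Lambda>2]\le2J+L^2s^{-2}e^{-\Omega(L)}\le3J .$$

Set $\Psi_s:=4f*\phi_\sigma$. Then $\mathbb E\Psi_s(\varepsilon+u)=4m(u)$, and the second-moment bound follows from Jensen's inequality. Finally, $|\Psi_s'|\le4\|f\|_\infty/\sigma\le2L/s^2$. ∎

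### B Proofs of Lemma 2 and Theorem 1

Write $b_t:=\|x_t\|_{V_t^{-1}}$. The choice of $s_t$ gives $J_{s_t}b_t^2\le1$ and $J_{s_t}\le4T^2$. Since $\det V_{t+1}=(1+J_{s_t}b_t^2)\det V_t$,

$$
\sum_{t\le T}J_{s_t}b_t^2\le2\log\det V_{T+1}\le2d\log(1+4T^3)\le dL. \tag{5}
$$

**Proof of Lemma 2.** Let $E_t:=\|\hat\theta_t-\theta_*\|^2_{V_t}$, so that $E_1\le1$. Fix $t$, and abbreviate $u=(\theta_*-\hat\theta_t)^\top x_t$, $J=J_{s_t}$ and $\Psi=\Psi_{s_t}(\varepsilon_t+u)$. Expanding the update gives

$$
D:=E_{t+1}-E_t=Ju^2-2u\Psi+\Psi^2\|x_t\|^2_{V_{t+1}^{-1}}. \tag{6}
$$

Suppose that $E_t\le\beta^2$. Then $|u|\le\beta b_t\le s_t/L$, and each of $Ju^2$, $|u\Psi|$ and $\Psi^2b_t^2$ is at most one. Thus $|D|\le4$. Conditionally on the past and on $x_t$, Lemma 1 gives

$$\mathbb ED\le-Ju^2+48Jb_t^2,\qquad\mathbb ED^2\le600\,(Ju^2+Jb_t^2).$$

Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\mathbb Ee^{D/600}\le e^{Jb_t^2}$. Therefore

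$$\exp\Big(E_t/600-\sum_{i<t}J_{s_i}b_i^2\Big),$$

stopped when $E_t$ first exceeds $\beta^2$, is a supermartingale. By (5) and Ville's inequality, the probability of such an exceedance is at most $e^{1-2dL}\le1/T$. ∎

**Proof of Theorem 1.** Failure of the event in Lemma 2 contributes at most $2$ to the expected regret. On that event, every index is an upper bound on the corresponding mean reward. Hence

$$R_t\le\min\{2,\,2\beta b_t\}\le\min\{2,\,2s_t/L\}.$$

Rounds with $s_t<2/T$ contribute at most $2$ in total. In all other rounds $b_t>s_t/(2L\beta)$, so (5) gives

$$\sum_{t:\,s_t\ge2/T}s_t^2I(s_t)\le7200\,d^2L^4 .$$

For each of the at most $L$ powers of two $s\in[2/T,1]$, the rounds with $s_t=s$ therefore cost at most

$$\frac{2s}L\min\Big\{T,\frac{7200\,d^2L^4}{s^2I(s)}\Big\}\le14400\,d^2L^3\,\Phi(T/d^2).$$

If $s_t>1$, then $s_t^2I(s_t)\ge1/2$, so these rounds cost $O(L^4\min\{T,d^2\})$ in total. By (2), $1\le\min\{T,d^2\}\le d^2\Phi(T/d^2)$. Adding the contributions proves the theorem. ∎

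### C Proof of Lemma 3

Fix $s$, and write $q:=p_s$ and $\omega_r(y):=\int_{y-r}^{y+r}|q'|$. On $[y-r,y+r]$ we have $q\le q(y)+\omega_r(y)$. Cauchy–Schwarz gives

$$\omega_r(y)^2\le2r\big(q(y)+\omega_r(y)\big)\int_{y-r}^{y+r}(q')^2/q.$$

Integrating over $y$, we obtain

$$
\int\frac{\omega_r^2}{q+\omega_r}\le4r^2I(s). \tag{7}
$$

**(i)** Let $z$ lie to the right of the mode. Split the convolution that defines $q(z+Ms)$ at $z$. Since $\phi_s(x+Ms)\le e^{-M^2/2}\phi_s(x)$ for $x\ge0$,

$$q(z+Ms)\le p(z)+e^{-M^2/2}q(z)\le p(z)+q(z)/(3M).$$

The mirror inequality holds to the left of the mode.

Let $\omega=\omega_{2Ms}$. If $\omega(y)\le q(y)/(2M)$, then for almost every $z$ within $Ms$ of $y$,

$$p(z)\ge q(y)-\omega(y)-\frac{q(y)+\omega(y)}{3M}\ge(1-1/M)\,q(y).$$

Every deep point therefore has $\omega>q/(2M)$, and hence $q\le5M^2\omega^2/(q+\omega)$. By (7),

$$H(s,M)\le80M^4s^2I(s)\le M^{11}s^2I(s).$$

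Condition (3) holds because a unimodal function has total variation at most $2\sup p$.

**(ii)** We have $H\le1$, $s^2I(s)\ge s^2/2$ and $M\ge2$. By enlarging $B$, it therefore suffices to treat small $s$ and $M\le s^{-a/8}$. In that case $Ms\le\sqrt s$.

Suppose that $|y|\le s^{-a/(8b)}$ and $q(y)\ge s^4$. Within distance $\sqrt s$ of $y$, the function $\log p$ differs from $\log p(y)$ by at most $s^{a/4}$. Hence

$$q(y)\le e^{s^{a/4}}p(y)+\phi_s(\sqrt s)\le e^{s^{a/4}}p(y)+s\,q(y).$$

Throughout that neighborhood, $p\ge e^{-2s^{a/4}}(1-s)q(y)\ge(1-1/M)q(y)$, so $y$ is not deep. The remaining points have $q$-mass $O(s^3)$ by sub-Gaussianity. This proves solidity.

For (3), the relative change of $p$ under a small shift $z$ is $O(|z|^{a/2})$ on $|y|\le|z|^{-a/(2b)}$. The complement has mass $O(|z|)$ under both $p$ and its shift. ∎

### D Proof of Lemma 4

Call a quantity *negligible* if it is $T^{-\omega(1)}$. Since $n\ge\log^2T$, this includes $e^{-\Omega(n)}T^{O(1)}$. Write

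$$q:=p_s,\qquad S:=n^3s,\qquad v:=n^2s\,w^\top g,\qquad\omega:=\omega_{4S},\qquad H:=H(s,n^4).$$

For Gaussian $g$ we have $v\sim N(0,n^5s^2)$, so $|v|>S$ has negligible probability.

Let $\tilde p$ be the convolution of $p$ with the triangular density on $[-T^{-A},T^{-A}]$. It is bounded by $T^A$ and is $T^{2A}$-Lipschitz. By (3), $\|\tilde p-p\|_1\le T^{-3}$, so it suffices to produce noise with density $\tilde p$.

**Step 1: the mean reward modulo a chosen period.** Add independent uniform variables on $[0,1/Q)$ to the coordinates of $\mathsf a$. Then $\mathsf a$ is uniform on $[0,1)^n$, and $\mathsf b=w^\top\mathsf a+e'\bmod1$ with $|e'|\le(n+1)T^{-c}$.

Given a period $\lambda\in[ns/2,2ns]$, put $\eta:=\lambda/(n^2s)\le2/n$. Draw each $g_i$ from $\eta(\mathsf a_i+\mathbb Z)$ with weights proportional to $\phi_1$. The density of $g_i$ at $z$ is

$$\frac{\phi_1(z)}{\eta\sum_k\phi_1(z+k\eta)}.$$

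By Poisson summation, the denominator is $1+O(e^{-2\pi^2/\eta^2})$. Up to negligible error, $g$ is therefore standard Gaussian for every $\lambda$. Since $w$ is integral,

$$
\lambda\mathsf b\equiv v+\lambda e'\pmod\lambda. \tag{8}
$$

**Step 2: rejection sampling.** Let $\chi_0:=\mathbf 1_{[-2S,2S]}*\phi_{\sqrt2s}$. An affine rescaling followed by clipping gives a function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-S,S]$ and vanishes outside $[-3S,3S]$. It is $O(1/s)$-Lipschitz, and $\|\chi-\chi_0\|_\infty$ is negligible. Define

$$
F_\lambda(y,v):=q(y)+\sum_{k\in\mathbb Z}\chi(v+k\lambda)\big(\tilde p(y-v-k\lambda)-q(y)\big). \tag{9}
$$

This function is $\lambda$-periodic in $v$, and at most $13n^2$ terms of the sum are nonzero. It is $T^{O(1)}$-Lipschitz and bounded by some $F_{\max}=T^{O(1)}$.

One trial proceeds as follows.

1. Draw $y$ uniformly from $[-T^2,T^2]$.
2. Draw $\lambda\sim N(ns,2s^2)$, conditioned on $[ns/2,2ns]$.
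3. Apply Step 1 to a fresh LWE sample.
4. Accept $(g,y)$ with probability $\max\{F_\lambda(y,\lambda\mathsf b),0\}/F_{\max}$.

First consider the ideal trial, in which $e'=0$ and $g$ is exactly Gaussian. By (8), an accepted pair has density proportional to the Gaussian density of $g$ times

$$G(y,v):=\mathbf 1\{|y|\le T^2\}\ \mathbb E_\lambda\max\{F_\lambda(y,v),0\}.$$

We will bound

$$\Delta^2:=\mathbb E_v\int\Big(\sqrt{G(y,v)}-\sqrt{\tilde p(y-v)}\Big)^2dy.$$

The region $|v|>S$ contributes a negligible amount. The region $|y|>T^2$ contributes $O(T^{-4})$ by Chebyshev's inequality. Call $y\in[-T^2,T^2]$ *good* if it is not $(s,n^4)$-deep and $\omega(y)\le q(y)$, and *bad* otherwise.

**Step 3: good points.** For good $y$, we have $\tilde p(y-z)\ge(1-n^{-4})q(y)$ whenever $|z|\le3S$. Every term of the sum in (9) is thus at least $-n^{-4}q(y)$, so $F_\lambda\ge0$.

Let $|v|\le S$. The term $k=0$ and the leading $q(y)$ add up to exactly $\tilde p(y-v)$. The only other terms that can be nonzero have $0<|k|\le8n^2$. Up to negligible error, the expectation over $\lambda$ of the $k$th term is

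$$
\int\chi_0(z)\,\phi_{\sqrt2|k|s}(z-v-kns)\,\big(\tilde p(y-z)-q(y)\big)\,dz. \tag{10}
$$

By the formula for a product of Gaussian densities, the weight in (10) equals

$$\int_{-2S}^{2S}\phi_{\sqrt{2+2k^2}\,s}(x-v-kns)\ \phi_\varsigma(z-m_x)\,dx,$$

where

$$\varsigma^2=\frac{2k^2s^2}{1+k^2}\in[s^2,2s^2],\qquad m_x=\frac{k^2x+v+kns}{1+k^2},\qquad|m_x|\le2S+ns.$$

The weight is therefore a mixture, of total mass at most one, of Gaussian densities with variance at least $s^2$. For each component,

$$\int\phi_\varsigma(z-m_x)\,\tilde p(y-z)\,dz=\mathbb E\,q(y-m_x-\zeta),$$

where $\zeta$ is the sum of the triangular variable and an independent $N(0,\varsigma^2-s^2)$ variable. Except with negligible probability, $|m_x+\zeta|\le4S$. So (10) is at most $\omega(y)$ in absolute value, up to negligible error. Summing over $k$ gives

$$|G(y,v)-\tilde p(y-v)|\le16n^2\omega(y)+\text{negligible}.$$

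Since $\tilde p(y-v)\ge q(y)/2\ge(q(y)+\omega(y))/4$, the integrand of $\Delta^2$ is at most $O(n^4)\,\omega^2/(q+\omega)$ plus a negligible term. By (7), good points contribute $O(n^{10}s^2I(s))$, up to negligible error.

**Step 4: bad points.** For $|v|\le S$, both $G(y,v)$ and $\tilde p(y-v)$ are at most

$$q(y)+\mathbb E_\lambda\sum_k\chi(v+k\lambda)\,\tilde p(y-v-k\lambda).$$

The integrand of $\Delta^2$ obeys the same bound. The $\lambda$-periodization of the density of $v$ is at most $2/\lambda\le4/(ns)$. In addition,

$$\int_{y-3S}^{y+3S}\tilde p\le2\int_{y-4S}^{y+4S}q\le16S\big(q(y)+\omega(y)\big).$$

After averaging over $v$, the bound is therefore at most $65n^2(q(y)+\omega(y))$. Separating the cases $\omega\le q$ and $\omega>q$ gives

$$\int_{\rm bad}(q+\omega)\le2H+4\int\frac{\omega^2}{q+\omega}.$$

By (7), bad points contribute $O(n^2H+n^8s^2I(s))$.

**Step 5: conclusion.** Combining these bounds with (4),

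$$\Delta^2=O\big(n^{10}(s^2I(s)+H)+T^{-4}\big)=o(1/N).$$

Thus $\mathbb E_v\int G\,dy=1+o(1)$, and normalizing $G$ at most doubles $\Delta$. Squared Hellinger distance is subadditive over products. Hence $N$ accepted pairs are within total variation $o(1)$ of the target.

A trial is accepted with probability $(1+o(1))/(2T^2F_{\max})$. So $T^{c_1}$ trials suffice with probability $1-o(1)$, where $c_1$ depends only on $A$. Since $F_\lambda$ is $T^{O(1)}$-Lipschitz, we can choose $c$ so that the error $e'$ changes each acceptance probability by at most $T^{-c_1-1}$.

It remains to implement the trials by a circuit. The functions $q$, $\tilde p$ and $\chi$ are $T^{O(1)}$-Lipschitz and are needed only on intervals of polynomial length. They can be tabulated to any inverse-polynomial accuracy. The continuous variables can be drawn on a fine grid and completed with uniform low-order bits. With a sufficiently fine polynomial grid, these steps also cost at most $T^{-c_1-1}$ per trial. ∎

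### E Proof of Theorem 2

Put $n=d$. If $\Phi(T)\le n^{4B+13}$, use the arms $\pm e_1$. For one of the parameters $\theta_*=\pm e_1$, the first round has expected regret at least $1$, which suffices.

Otherwise, choose $s$ that attains at least half of the supremum in (1). Then $s\ge1/T$, and (2) gives $s\le4/\Phi(T)\le n^{-4}$. Let

$$N:=\Big\lfloor n^{-4B-12}\min\Big\{T,\frac1{s^2I(s)}\Big\}\Big\rfloor .$$

Then $N\ge1$ and $Ns\ge n^{-4B-13}\Phi(T)$, and solidity gives (4).

For $w\in\{\pm1\}^n$, take $\theta_*=n^3s\,w$, which has norm at most one. In every round the two arms are $0$ and $g/n$, where $g$ is a fresh standard Gaussian vector. On the negligible event $\|g\|>n$, both arms are $0$. Suppose that the learner has $\mathbb E\mathcal R(T)<Ns$ for every $w$. We show how to recover $w$.

Choose $t$ uniformly from $\{1,\dots,N\}$ and run the learner for $t-1$ rounds. Given its history and random bits, let $\pi(g)\in\{0,1\}$ indicate whether it would select $g/n$ next. Put

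$$\bar w:=w/\sqrt n,\qquad m:=\mathbb E_g[\pi(g)g],\qquad\kappa:=1/\sqrt{2\pi}.$$

Every unit vector $z$ satisfies $z^\top m\le\mathbb E(z^\top g)_+=\kappa$, so $\|m\|\le\kappa$.

Up to negligible error, the conditional expected regret of round $t$ is $n^{5/2}s\,(\kappa-\bar w^\top m)$. Its mean is at most $s$. By Markov's inequality, $\kappa-\bar w^\top m\le n^{-2}$ with probability $1-o(1)$. On that event,

$$\|m-\kappa\bar w\|^2\le2\kappa(\kappa-\bar w^\top m)\le n^{-2}.$$

We can evaluate $\pi$ without observing any further rewards. Averaging $\pi(g)g$ over $n^3$ fresh Gaussian vectors estimates $m$ with mean squared error at most $n^{-2}$. The coordinates of $\kappa\bar w$ are $\pm\kappa/\sqrt n$, so the signs of the estimate equal $w$ with probability $1-o(1)$.

This procedure needs at most $N$ pairs $(g,\ n^2s\,w^\top g+\varepsilon)$, together with independent noise variables for the zero arm. Lemma 4 supplies the pairs from LWE samples, and the noise variables can be drawn from the table for $\tilde p$. The total variation cost is $o(1)$. Since $T\le n^{1/\delta}$, the whole procedure is a circuit of size polynomial in $n$. If the theorem failed for infinitely many $T$, these circuits would contradict Assumption 1. ∎

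### F Proof of Lemma 5

Let $\Theta$ be a $T^{-A}$-net of the unit ball with at most $(3T^A)^d$ points. By (3), we may assume that $\theta_*\in\Theta$, at a cost of $O(1)$ in expected regret.

Let $\ell_t$ be the true log-likelihood of the first $t-1$ rounds, and let $\Gamma:=\log(T|\Theta|)$. The learner chooses $(\theta_t,x_t)$ to maximize $\theta^\top x$ over the available contexts and over all $\theta\in\Theta$ with $\ell_t(\theta)\ge\max_\Theta\ell_t-\Gamma$.

For each $\theta$, the processes

$$e^{\ell_t(\theta)-\ell_t(\theta_*)}\qquad\text{and}\qquad\exp\tfrac12\Big(\ell_t(\theta)-\ell_t(\theta_*)+\sum_{i<t}h^2\big((\theta-\theta_*)^\top x_i\big)\Big)$$

are nonnegative supermartingales. With probability at least $1-2/T$, all of them stay below $e^\Gamma$. On this event, $z_t:=\theta_t-\theta_*$ satisfies

$$R_t\le z_t^\top x_t,\qquad\sum_{i<t}h^2(z_t^\top x_i)\le3\Gamma .$$

Let $D^2:=\lceil3d\log(5T^3)\rceil$, fix $u\in[D/T,2]$, and consider the rounds with $R_t>u$. For each such round $t$, at most $3\Gamma/\varphi(u/D)$ earlier rounds $i$ have $|z_t^\top x_i|>u/D$. Greedy coloring therefore splits these rounds into $O(\Gamma/\varphi(u/D))$ classes, none of which contains such a pair.

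For each of the first $D^2$ members $t$ of a class, let $W:=\frac{u^2}4I_d+\sum x_ix_i^\top$, summed over the earlier members. Then $\|z_t\|_W^2\le2u^2$, so $\|x_t\|^2_{W^{-1}}\ge1/2$. Each such member multiplies $\det W$ by at least $3/2$, while the total growth is at most $(5T^3)^d$. Every class thus has fewer than $D^2$ members.

It follows that the rounds with $R_t\in(u,2u]$ cost

$$O(\Gamma D^3)\,\frac{u/D}{\varphi(u/D)}.$$

Summing over dyadic $u$, and adding $D$ for the rounds with $R_t\le D/T$, proves the lemma. ∎

### G Proof of Corollary 1

**(i)** Fix an integer $b>\max\{2,2/\delta\}$, and set $j_m:=b^m$. For $m\ge1$, define the set of frequencies

$$\Xi_m:=\{2^{j_m}\}\cup\{2^{j_m}+2^k:0\le k\le j_m\}.$$

Let $p\propto\phi_{1/2}\cdot(1+f)$, where

$$f(y):=\gamma\sum_{m\ge1}2^{-j_{m-1}/2}\sum_{\xi\in\Xi_m}\cos(\xi y).$$

Choose $\gamma>0$ so that the coefficients sum to at most $\min\{\delta,1\}/3$. The density is then symmetric and sub-Gaussian, has variance at most one, and is within a factor $1\pm\delta$ of $\phi_{1/2}$. The coefficients remain summable when multiplied by $\xi^{1/(4b)}$, so $f$ is Hölder and Lemma 3(ii) applies.

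*Statistical bound.* Given $0<|u|\le2$, take the least $m\ge1$ with $|u|\ge2^{-j_m}$. Then $|u|\le4\cdot2^{-j_{m-1}}$, and some $k\in\{0,\dots,j_m\}$ has $2^k|u|\in[1,2]$. By the triangle inequality, one of the two frequencies $\xi\in\{2^{j_m},\,2^{j_m}+2^k\}$ satisfies $|1-e^{i\xi u}|\ge\sin(1/2)$.

Every term of the characteristic function $\hat p$ is positive, so $\hat p(\xi)=\Omega(2^{-j_{m-1}/2})$. Therefore

$$2h(u)\ge\|p-p(\cdot-u)\|_1\ge\hat p(\xi)\,|1-e^{i\xi u}|=\Omega(\sqrt{|u|}).$$

Lemma 5 now gives regret $\tilde O(d^{5/2})$.

*Computational bound.* Let $m$ be large, $T=4^{j_m}$, and $s=j_m2^{-j_m}$. Gaussian convolution gives $p_s\propto\phi_{\sqrt{1/4+s^2}}\cdot(1+f_s)$, where $f_s$ is obtained from $f$ by the replacement

$$\cos(\xi y)\ \mapsto\ e^{-\rho s^2\xi^2/2}\cos(\rho\xi y),\qquad\rho:=\frac1{1+4s^2}\ge\frac15 .$$

Frequencies $\xi\ge2^{j_m}$ satisfy $\xi e^{-s^2\xi^2/10}\le1$, and all other frequencies are at most $2^{j_{m-1}+1}$. Hence $|f_s|\le1/3$ and $|f_s'|\le2^{j_{m-1}}$. This gives $I(s)=O(T^{1/b})$, and so

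$$\Phi(T)=\Omega(T^{1/2-1/b}/\log T).$$

Apply Theorem 2 along these horizons, with $d$ a sufficiently small power of $T$.

**(ii)** Write $a=T^{-3/4}$. The density is symmetric, unimodal and bounded by $T^2$, so Lemma 3(i) applies.

For $|u|\le2$, the total variation distance between $P$ and its shift by $u$ is $\Pr(|\varepsilon|\le|u|/2)=\Omega(|u|)$. For $|u|\ge1/T$, the interval $[-T^{-3/2},T^{-3/2}]$ has probability at least $a/2$ under $P$ and $O(T^{-3/2})$ under the shift. Hence $h^2(u)=\Omega(\max\{u^2,a\})$, and Lemma 5 gives regret $\tilde O(d^{5/2}T^{3/8})$.

For $s=T^{-1/2}$, write $p_s=f_1+f_2$, where $f_1$ is the wide component. Then

$$I(s)\le2\int\frac{(f_1')^2}{f_1}+2\int\frac{(f_2')^2}{f_1}=O(1+a^2/s^3)=O(1).$$

Thus $\Phi(T)=\Omega(\sqrt T)$, and Theorem 2 completes the proof. ∎
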